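\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bq}{\mathbf q}
\newcommand{\hq}{\hat{\mathbf q}}
\newcommand{\bk}{\mathbf k}
\newcommand{\bc}{\mathbf c}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Ultrametric OGP of the \emph{symmetric} binary perceptron\\ beyond the union bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stojnic \cite{Sult} bounded the density $\alpha_{ult_s}$ at which the symmetric binary perceptron acquires an $s$-level ultrametric overlap gap property (OGP). His union bound needs integer cluster sizes, each dividing the next. He conjectured that $\alpha_{ult_s}\le\alpha_c^{(s+2)}$, where $\alpha_c^{(r)}$ is the $r$-th level estimate of parametric random duality theory (RDT) \cite{Srdt}.

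We prove a new bound $\alpha_{ult_s}\le\alpha_s^*$ for every $s$ and every margin $\kappa>0$, with three consequences. First, the union-bound formula stays valid for arbitrary increasing \emph{real} cluster sizes. Second, the conjectured inequality holds at every solution of the RDT stationarity equations, for any ordering of the $\bc$-sequence. For $\kappa=1$, the evaluations reported in \cite{Srdt} then lower the best bound of \cite{Sult} from $1.6131$ to $1.6093$ on three levels and to $1.6021$ on five. Third, the new bound is asymptotically exact: $\lim_s\alpha_{ult_s}=\lim_s\alpha_s^*$.
\end{abstract}

\noindent{\bf Index Terms: Binary perceptron; ultrametric OGP; parametric RDT; Gaussian comparison.}

\section{Introduction}

The symmetric binary perceptron (SBP) asks for a sign vector that lies in $\alpha n$ random slabs. Its satisfiability threshold $\alpha_c$ equals the first moment bound \cite{APZ,PX,ALS}, about $1.8159$ at margin $\kappa=1$. Efficient algorithms are believed to stop earlier. One explanation is that certain configurations of solutions disappear before single solutions do. We study this for ultrametric trees of a given depth $s$.

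\subsection{Relevant prior work}

\subsubsection{Union bounds and parametric RDT}

First moment bounds for equidistant solutions ($s=1$) appear in \cite{Bald,GKPX}. Theorem 1 of \cite{Sult} extends them to all depths and, to our knowledge, is the best previous rigorous bound at fixed depth. In the reported evaluations these bounds eventually get worse as the tree grows, although a larger tree is harder to realize.

Two nonrigorous calculations suggest a remedy. Parametric RDT \cite{Srdt} produces slightly smaller densities from real parameters close to the best cluster sizes, which led to the conjectures of \cite{Sult}. For $s=1$, the recent replica calculation \cite{Quenched} finds a phase where the quenched entropy reduces to the annealed entropy of a clique of non-integer size.

\subsubsection{Branching OGP and stochastic control}

Huang and Sellke \cite{HS1} introduced the branching OGP and tied it to non-monotone Parisi order parameters in spin glasses. In \cite{HS2} they analyzed it through Subag's uniform concentration idea \cite{Subag}. Huang, Sellke and Sun \cite{HSS} characterized the reach of Lipschitz algorithms in perceptrons by a stochastic control problem, and announced a companion paper on satisfiability thresholds. Related results are in \cite{MZ} for spherical weights and in \cite{ZS} for the asymmetric binary perceptron. These perceptron results concern algorithms in a continuum limit, rather than solution trees of fixed depth.

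Our upper bound combines uniform concentration with Stojnic's exponential form \cite{Sneg} of Gordon's inequality. Martingales have served as variational parameters before, for example in \cite{Mourrat,ZS}. Our lower bound uses a discrete analogue of the control problem of \cite{HSS}. It follows the known plan of incremental message passing \cite{Mont,MZ,HSS}, branching \cite{Sellke}, and repair followed by rounding \cite{ZS}.

\subsection{Our contributions}

The following hold for every $\kappa>0$ and $s\ge1$.
\begin{itemize}
\item We prove $\alpha_{ult_s}\le\alpha_s^*$, where $\alpha_s^*$ is given by a scalar variational problem (Theorem \ref{thm:main}).
\item We show that $\alpha_s^*$ is at most the union-bound formula at any real cluster sizes $1<c_1<\dots<c_s$. Theorem 1 of \cite{Sult} is the special case of integers that divide one another (Theorem \ref{thm:rdt}(a),(b)).
\item We prove $\alpha_s^*\le\alpha_c^{(s+2)}$, which gives the inequality of Conjecture 3 in \cite{Sult} (Theorem \ref{thm:rdt}(c)).
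\item We prove that below $\lim_s\alpha_s^*$ every finite ultrametric tree is realized by exact solutions. Hence no upper bound can have a smaller limit (Theorem \ref{thm:limit}).
\end{itemize}

\section{SBP -- basics}

\subsection{Model and notation}

Let $G\in\R^{m\times n}$ have independent standard normal entries, with $m=\lfloor\alpha n\rfloor$, and put $\bar G=G/\sqrt n$. A \emph{solution} is an $x\in\{\pm1\}^n$ with $\|\bar Gx\|_\infty\le\kappa$. The overlap of $x$ and $x'$ is $\ip{x}{x'}/n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $Z$ for a standard normal. Logarithms are natural, and ``w.h.p.'' means with probability tending to one. We use Gaussian concentration freely, as well as the bound $\|\bar G\|_{op}\le2+\sqrt\alpha$, which holds in expectation and with probability $1-e^{-\Omega(n)}$.

\subsection{Three quoted results}

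\begin{description}
\item[(G)] \cite{Gordon} Let $X_{ab},Y_{ab}$ be finite centered Gaussian arrays with $\E X_{ab}X_{a'b'}\ge\E Y_{ab}Y_{a'b'}$, with equality when $a=a'$. For any constants $t_{ab}$, the variable $\max_a\min_b(X_{ab}+t_{ab})$ is stochastically dominated by $\max_a\min_b(Y_{ab}+t_{ab})$.
\item[(B)] \cite{Borell,Lehec} Let $\mathbf W$ be a Brownian motion in $\R^m$ and let $F$ be Lipschitz. There is an adapted drift with $|b_t|\le\mathrm{Lip}(F)$ such that
$\log\E e^{F(\mathbf W_d)}=\E\big[F(\mathbf W_d+\int_0^db_tdt)-\frac12\int_0^d|b_t|^2dt\big]$.
\item[(LM)] \cite{LM} Let $v_1,\dots,v_m\in\R^l$, $x_0\in[-1,1]^l$, and $t\ge0$ with $me^{-t^2/16}\le l/16$. Some $x\in[-1,1]^l$ has at least $l/2$ coordinates in $\{\pm1\}$ and satisfies $|\ip{v_a}{x-x_0}|\le t|v_a|$ for all $a$. (The tolerance in \cite{LM} is removed by compactness.)
\end{description}

\section{Ultrametric OGP}

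\subsection{Preliminaries}

\subsubsection{The threshold and the union bound}

Let $1=q_0>q_1>\dots>q_s>q_{s+1}=0$. Let $1=k_0<k_1<\dots<k_s=k$ be integers, each dividing the next. Consider the tree with $k$ leaves on level $0$ in which each level-$i$ node has $k_i/k_{i-1}$ children. Put $Q_{ab}=q_i$ if the lowest common ancestor of leaves $a,b$ is on level $i$. A \emph{$(\bq,\bk,\eta)$-tree} is a family of solutions $x^1,\dots,x^k$ whose overlaps are within $\eta$ of the entries of $Q$.

The SBP has the $ult_s$-OGP if, for some $\bq,\bk$ and $\eta>0$, w.h.p.\ there is no such tree. The infimum of the densities with this property is $\alpha_{ult_s}(\kappa)$. The definition in \cite{Sult} is written with $\eta=0$. A positive tolerance discards purely arithmetic obstructions, such as irrational $q_i$, and only makes upper bounds stronger. It also lets us allow ties, $1>q_1\ge\dots\ge q_s\ge0$, without changing the threshold.

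Theorem 1 of \cite{Sult} states that
\begin{equation}\label{eq:union}
\alpha_{ult_s}(\kappa)\le\bar\alpha_{ult_s}(\kappa;\bk)=\inf_{\bq}\frac{h^{(s)}_{\bq}(\bk)\log2}{-\log p^{(s)}_{\bq}(\bk)} .
\end{equation}
The numerator is the exponential growth rate of the number of $k$-tuples with overlaps $Q$. Equivalently, it is the largest entropy of a law on $\{\pm1\}^k$ with $\E\sigma\sigma^T=Q$. The factor $p^{(s)}_{\bq}(\bk)$ is the probability that an $N(0,Q)$ vector lies in $[-\kappa,\kappa]^k$.

\subsubsection{The new functional}

Put $d_i=q_i-q_{i+1}$ for $0\le i\le s$, and
\[
T_{c,v}g(x)=\tfrac1c\log\E e^{cg(x+\sqrt vZ)},\qquad T_{0,v}g(x)=\E g(x+\sqrt vZ).
\]
Let $W$ be a scalar Brownian motion on $[0,q_1]$. \emph{Admissible parameters} consist of $\bq$, of numbers $c_i\ge0$, $r_i\ge0$, $\lambda_i\in\R$ for $1\le i\le s$, and of a centered square-integrable function $N$ of $W$. The martingale $N_t=\E[N\mid W_{[0,t]}]$ must satisfy
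\begin{equation}\label{eq:adm}
\alpha\,\E(N_{q_i}-N_{q_{i+1}})^2\le r_i^2,\qquad 1\le i\le s .
\end{equation}
No ordering is imposed on the $c_i$.

The combinatorial part starts from the entropy $A_1(y)=-\frac{1+y}2\log\frac{1+y}2-\frac{1-y}2\log\frac{1-y}2$ and continues by
\begin{equation}\label{eq:A}
\varphi_i(h)=\max_{|y|\le1}\big[hy+A_i(y)-\lambda_i(y^2-q_i)\big],\quad
\psi_i=T_{c_i,r_i^2}\varphi_i,\quad
A_{i+1}(y)=\inf_h[\psi_i(h)-hy].
\end{equation}
By induction, $\varphi_i$ and $\psi_i$ are even, convex, $1$-Lipschitz and within a constant of $|h|$. Each $A_i$ is even, concave and continuous on $[-1,1]$, and $A_{i+1}(0)=\psi_i(0)$.

The probabilistic part consists of
\begin{gather*}
f_1(v)=\log\PP(|v+\sqrt{d_0}Z|\le\kappa),\qquad
B(\nu)=\sup_v[f_1(v)-\nu v]-\tfrac12d_0\nu^2,\\
I_i=\alpha\E\big[(N_{q_i}-N_{q_{i+1}})(W_{q_i}-W_{q_{i+1}})\big]+\frac{\alpha c_i}2\int_{q_{i+1}}^{q_i}\E(N_t-N_{q_{i+1}})^2dt .
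\end{gather*}
Since $f_1(v)\le-(|v|-\kappa)_+^2/(2d_0)$, the function $B$ is continuous and
\begin{equation}\label{eq:B}
f_1(0)-\tfrac12d_0\nu^2\le B(\nu)\le\kappa|\nu| .
\end{equation}
We define
\begin{align}
\cP_\alpha&=A_{s+1}(0)+\alpha\E B(N)+\sum_{i=1}^s\Big(I_i-\tfrac12c_ir_i^2q_i\Big),\label{eq:P}\\
\alpha_s^*(\kappa)&=\inf\{\alpha>0:\ \cP_\alpha<0\text{ for some admissible parameters}\}.\nonumber
\end{align}
Taking all parameters zero gives $\alpha_s^*\le\alpha_c$. Appending a level with zero parameters gives $\alpha_{s+1}^*\le\alpha_s^*$.

Call the parameters \emph{simple} if all $c_i>0$, the inequalities \eqref{eq:adm} are strict, and $N$ is a function of $(\omega_1,\dots,\omega_s)$, where $\omega_i$ is a finite-valued function of the increments of $W$ on $[q_{i+1},q_i]$. In the next two subsections we fix simple parameters and $\epsilon>0$, and take $k_i=K^i$. Constants $C$ depend only on $\alpha$, $\kappa$ and the parameters.

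\subsection{First level of ultrametricity}

\begin{lemma}\label{lem:leaf}
For all large $K$ there is $\eta\in(0,1/K]$ such that the following holds with probability at least $1-e^{-n}$. If $y$ is the mean of $K$ solutions with pairwise overlaps within $\eta$ of $q_1$, and $\nu\in\R^m$ has $\|\nu\|_\infty\le\|N\|_\infty$, then
\[
\sum_jA_1(y_j)+\ip{\nu}{\bar Gy}+\sum_aB(\nu_a)\ge-(1+\alpha)\epsilon n .
\]
\end{lemma}

\begin{proof}
For scalars $u,\nu$ and $v=u-d_0\nu$, the definition of $B$ gives $f_1(v)+(v-u)^2/(2d_0)\le\nu u+B(\nu)$. So there is a finite set $\mathcal V$, independent of $K$, such that
\[
F(u):=\min_{v\in\mathcal V}\Big[f_1(v)+\frac{(v-u)^2}{2d_0}\Big]\le\nu u+B(\nu)+\epsilon
\qquad(|u|\le\kappa,\ |\nu|\le\|N\|_\infty).
\]
Fix $K$ sign vectors with the stated overlaps. Let $w\in\R^K$ collect their products with one row of $\bar G$, and let $\bar w$ be its mean. The covariance of $w$ is entrywise within $\eta$ of $d_0I+q_1\one\one^T$. For small $\eta$, its density on $[-\kappa,\kappa]^K$ is therefore at most $2(2\pi d_0)^{-K/2}e^{-|w-\bar w\one|^2/(2d_0)}$. Using $|w-v\one|^2=|w-\bar w\one|^2+K(v-\bar w)^2$, we get
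\[
\E\big[1_{\|w\|_\infty\le\kappa}\,e^{-KF(\bar w)}\big]
\le2\sum_{v\in\mathcal V}e^{-Kf_1(v)}\int_{[-\kappa,\kappa]^K}\frac{e^{-|w-v\one|^2/(2d_0)}}{(2\pi d_0)^{K/2}}dw=2|\mathcal V| .
\]
There are $(K+1)^n$ possible means $y$, each arising from at most $e^{K\sum_jA_1(y_j)}$ tuples. By Markov's inequality, the probability that some such tuple of solutions has $\sum_jA_1(y_j)+\sum_aF((\bar Gy)_a)<-\epsilon n$ is at most $(K+1)^n(2|\mathcal V|)^me^{-K\epsilon n}$. This is below $e^{-n}$ for large $K$.
\end{proof}

\subsection{Higher levels of ultrametricity}

We will walk down a hypothetical tree and build a vector $\nu$ that violates Lemma \ref{lem:leaf}. Its entries imitate independent copies of the martingale $N_t$.

A level-$i$ \emph{labelling} $L$ assigns a value of $(\omega_i,\dots,\omega_s)$ to each of the $m$ rows. Let $N(L)\in\R^m$ list the corresponding values of $N_{q_i}$. Call $L$ \emph{typical} if the frequency of each value is within $(s+1-i)m^{-1/3}$ of its probability. On level $s+1$ there is only the empty labelling, which is typical and has $N(L)=0$.

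Fix $1\le i\le s$, a typical level-$(i+1)$ labelling $L$, and $u\in\R^m$ with $|u|\le(2+\sqrt\alpha)\sqrt n$. Let $\mathcal N$ be the set of vectors $\nu=N(L')-N(L)$ such that $L'$ is a typical level-$i$ extension of $L$ and $\ip\nu u\le\epsilon n$. For large $n$, every $\nu\in\mathcal N$ has $|\nu|\le r_i\sqrt n$, because \eqref{eq:adm} is strict.

Extend $L$ by independent copies of $\omega_i$, and call the resulting increment $\xi$. Its entries are independent, centered and bounded. By Chebyshev's inequality,
\begin{equation}\label{eq:xi}
\PP(\xi\in\mathcal N)=1-o(1)\quad\text{uniformly in }L,u .
\end{equation}
Put $\Gamma(w)=\Gamma_{L,u}(w)=\min_{\nu\in\mathcal N}\ip\nu w$. This function is $r_i\sqrt n$-Lipschitz. Below, $c=c_i$, $r=r_i$, and $g\in\R^n$, $h\in\R^m$ are independent standard normal vectors.

\subsubsection{The probabilistic factor}

\begin{lemma}\label{lem:field}
Uniformly in $L,u$ and $\rho\in[0,2]$,
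\[
\tfrac1c\log\E e^{c\Gamma(\rho h)}\le n\big(I_i+C|\rho-\sqrt{d_i}|+o(1)\big).
\]
\end{lemma}

\begin{proof}
If $d_i=0$ then $\Gamma=0$ and $I_i=0$. Otherwise put $\theta=\rho/\sqrt{d_i}$ and apply (B) to $c\theta\Gamma$ on $[0,d_i]$. Write $U=\mathbf W_{d_i}+\int b_tdt$, so that $\E|U|^2\le Cn$. Generate $\xi$ from the coordinates of the same $\mathbf W$, and let $\xi_t=\E[\xi\mid\mathbf W_{[0,t]}]$. By \eqref{eq:xi} and Cauchy--Schwarz, $\E\Gamma(U)\le\E\ip\xi U+o(n)$. Hence
\begin{align*}
\log\E e^{c\Gamma(\rho h)}&\le c\theta\E\ip{\xi}{\mathbf W_{d_i}}+\E\int_0^{d_i}\big(c\theta\ip{\xi_t}{b_t}-\tfrac12|b_t|^2\big)dt+o(n)\\
&\le c\theta\E\ip{\xi}{\mathbf W_{d_i}}+\frac{c^2\theta^2}2\int_0^{d_i}\E|\xi_t|^2dt+o(n).
\end{align*}
Both terms are sums over rows. Since $L$ is typical, at $\theta=1$ they total $cnI_i+o(n)$. They are $Cn$-Lipschitz in $\rho\in[0,2]$.
\end{proof}

\subsubsection{A single increment}

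Let $z\in(J^{-1}\mathbb Z\cap[-1,1])^n$ for an integer $J$, and set
\begin{align*}
D_z&=\big\{y\in(K^{-s}\mathbb Z\cap[-1,1])^n:\ \big||y-z|/\sqrt n-\sqrt{d_i}\big|\le2/J\big\},\\
a(y)&=\sum_jA_i(y_j)-\lambda_i(|y|^2-nq_i),\\
\Theta(z)&=\sum_jA_{i+1}(z_j)-\tfrac12cr^2(|z|^2+nd_i)+nI_i .
\end{align*}

\begin{lemma}\label{lem:one}
There is $R=R(\epsilon)$ such that the following holds for all $J\ge J_0(\epsilon)$, all $K$, and all large $n$. For each $z$ there is $H\in[-R,R]^n$, with $H=0$ if $z=0$, such that for all $L,u$,
\[
\E\max_{y\in D_z}\big[a(y)+\ip{H}{y-z}+\Gamma(\bar G(y-z))\big]\le\Theta(z)+2\epsilon n .
\]
\end{lemma}

\begin{proof}
By continuity of $A_{i+1}$ and compactness, we can choose $H_j'$, bounded in terms of $\epsilon$, with $\psi_i(H_j')-H_j'z_j\le A_{i+1}(z_j)+\epsilon$. Take $H'=0$ if $z=0$. Put $H=H'+cr^2z$.

First restrict to those $y$ for which $\delta=y-z$ has a given norm $\rho\sqrt n$, and call the restricted maximum $M_\rho$. With an independent standard normal $g_0$, compare
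\[
X_{\delta\nu}=\ip\nu{\bar G\delta}+\sqrt n\,r\rho g_0,\qquad Y_{\delta\nu}=r\ip g\delta+\rho\ip h\nu,\qquad\nu\in\mathcal N .
\]
We have
\[
\E X_{\delta\nu}X_{\delta'\nu'}-\E Y_{\delta\nu}Y_{\delta'\nu'}
=\tfrac1n\big(nr^2-\ip\nu{\nu'}\big)\big(n\rho^2-\ip\delta{\delta'}\big)\ge0,
\]
with equality if $\delta=\delta'$. So (G) gives
\[
e^{nc^2r^2\rho^2/2}\,\E e^{cM_\rho}\le
\E\exp\Big(c\max_{y\in[-1,1]^n}[a(y)+\ip{H+rg}{y-z}]\Big)\cdot\E e^{c\Gamma(\rho h)} .
\]
The maximum on the right is a sum over coordinates. A Gaussian change of variables gives
\[
\tfrac1c\log\E e^{c\varphi_i(H_j+rg_j)-c(H_j+rg_j)z_j}=\psi_i(H_j')-H_j'z_j-\tfrac12cr^2z_j^2 .
\]
With Lemma \ref{lem:field}, this yields $\frac1c\log\E e^{cM_\rho}\le\Theta(z)+n(\epsilon+C/J+o(1))$. For fixed $J,K$, the radius $\rho$ takes $O(n)$ values. Sum over them and apply Jensen's inequality.
\end{proof}

\subsubsection{Descending one level}

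For a node $v$ of a $(\bq,\bk,\eta)$-tree, let $y_v$ be the mean of the leaves below $v$. Add a node on level $s+1$ with $y_v=0$, whose only child is the root. For a level-$i$ labelling $L$, put
\[
S_i(y,L)=\sum_jA_i(y_j)+\ip{N(L)}{\bar Gy}.
\]

\begin{lemma}\label{lem:descent}
For all large $K$ and all $\eta\le1/K$, the following holds with probability $1-e^{-\Omega(n)}$. For every tree, every level-$(i+1)$ node $v$ with $1\le i\le s$, and every typical level-$(i+1)$ labelling $L$, there are a child $w$ of $v$ and a typical extension $L'$ of $L$ with
\[
S_i(y_w,L')\le S_{i+1}(y_v,L)+n\big(I_i-\tfrac12c_ir_i^2q_i+C\epsilon\big).
\]
\end{lemma}

\begin{proof}
We choose $J$ large in terms of $\epsilon$, and then $K\ge9J^2$ large.

\emph{Geometry.} A level-$i$ node has $\big||y_w|^2/n-q_i\big|\le2/K$. Two siblings have overlap within $1/K$ of $q_{i+1}$. Let $i<s$, and let $\Delta$ have columns $y_w-y_v$, one for each child $w$ of $v$. Then $\Delta^T\Delta/n=\Pi(d_iI+E)\Pi$, where $\Pi=I-\one\one^T/K$ and the entries of $E$ are at most $2/K$ in absolute value. Thus $\|\Delta\|_{op}^2\le3n$ and $\big||y_w-y_v|^2/n-d_i\big|\le9/K$. In particular, $y_w\in D_z$ whenever $\|z-y_v\|_\infty\le1/J$. For $i=s$, the root lies in $D_0$.

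\emph{Uniform concentration.} Let $i<s$. For fixed $(z,L,u)$ put
\[
M=\max\frac1K\sum_{l=1}^K\big[a(y^l)+\Gamma_{L,u}(\bar G(y^l-\bar y))\big].
\]
The maximum is over tuples in $D_z^K$ whose mean $\bar y$ satisfies $\|\bar y-z\|_\infty\le1/J$ and whose centered matrix satisfies $\|\Delta\|_{op}^2\le3n$. We discard any $z$ that has no such tuple.

Replacing $\bar y$ by $z$ inside $\Gamma$ changes the average by at most $r\|\bar G\|_{op}n/J$. Adding $\ip H{y^l-z}$ changes it by at most $Rn/J$. So Lemma \ref{lem:one} gives $\E M\le\Theta(z)+3\epsilon n$. For two matrices $G,G'$,
\[
|M(G)-M(G')|\le\max_\Delta\frac r{\sqrt K}\|(G-G')\Delta\|_F\le r\sqrt{3n/K}\,\|G-G'\|_F .
\]
Therefore $\PP(M>\Theta(z)+4\epsilon n)\le e^{-K\epsilon^2n/(6r^2)}$. Let $u$ range over an $\epsilon\sqrt n$-net of its ball. The number of triples $(z,L,u)$ is at most $e^{C'n}$, with $C'$ independent of $K$. For large $K$, the bound $M\le\Theta(z)+4\epsilon n$ thus holds for all triples at once.

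For $i=s$, only $z=0$, $u=0$ and the empty labelling occur. Lemma \ref{lem:one} and Gaussian concentration give the same bound for $M=\max_{y\in D_0}[a(y)+\Gamma(\bar Gy)]$.

\emph{Choice of the child.} Given $v$, take $z$ nearest to $y_v$ and $u$ nearest to $\bar Gy_v$. For each child $w$, let $\nu_w=N(L_w)-N(L)$ attain $\Gamma(\bar G(y_w-y_v))$. Then
\[
S_i(y_w,L_w)=\sum_jA_i(y_{w,j})+\Gamma(\bar G(y_w-y_v))+\ip{\nu_w}{\bar Gy_v}+\ip{N(L)}{\bar Gy_w}.
\]
Average over $w$. The first two terms give at most $\Theta(z)+4\epsilon n+Cn/K$. The third is at most $(1+r)\epsilon n$, and the fourth averages to $\ip{N(L)}{\bar Gy_v}$. Finally, $|z|^2+nd_i=nq_i+O(n/J)$ and $A_{i+1}$ is uniformly continuous. So the average obeys the claimed bound, and hence some child does.
\end{proof}

\subsection{The bound on the $s$-th level}

\begin{theorem}\label{thm:main}
Suppose $\cP_\alpha<0$ for some admissible parameters. Then there are $K$ and $\eta>0$ such that, with $k_i=K^i$, a $(\bq,\bk,\eta)$-tree exists with probability at most $e^{-\Omega(n)}$. In particular,
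\[
\alpha_{ult_s}(\kappa)\le\alpha_s^*(\kappa)\qquad\text{for all }s\ge1,\ \kappa>0 .
\]
\end{theorem}

\begin{proof}
The operations in \eqref{eq:A} do not expand sup-norm distances, and $T_{c,r^2}g$ is continuous in $(c,r)$ uniformly over $1$-Lipschitz $g$. So $\cP_\alpha$ is continuous in the $c_i$ and $r_i$. By \eqref{eq:B} it is also continuous in $N\in L^2$. Increase all $c_i,r_i$ slightly, and replace $N$ by its conditional expectation given finitely many finely quantized increments of $W$. The parameters are now simple, and still $\cP_\alpha<0$.

Suppose a tree exists on the events of Lemmas \ref{lem:leaf} and \ref{lem:descent}. Start on level $s+1$, where $S_{s+1}=nA_{s+1}(0)$, and descend $s$ times. We reach a level-$1$ mean $y$ and a typical labelling $L$. Typicality gives $\sum_aB(N(L)_a)=n\alpha\E B(N)+o(n)$. Hence
\[
-(1+\alpha)\epsilon n\le S_1(y,L)+\sum_aB(N(L)_a)\le n(\cP_\alpha+C\epsilon),
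\]
which is false for small $\epsilon$.
\end{proof}

\subsection{Connection to the union bound and to parametric RDT}

Let $c_0=1$ and $c_1,\dots,c_s>0$. Let $\hat q_1\ge\dots\ge\hat q_s\ge\hat q_{s+1}=0$. Starting from $f_1$ and $\Lambda_1=\log2\cosh$, define
\begin{gather}
f_{i+1}=T_{c_i,\,q_i-q_{i+1}}f_i,\qquad\Lambda_{i+1}=T_{c_i,\,\hat q_i-\hat q_{i+1}}\Lambda_i,\nonumber\\
\cH=\Lambda_{s+1}(0)-\frac{\hat q_1}2-\frac12\sum_{i=1}^s(c_i-c_{i-1})q_i\hat q_i,\qquad
\Phi_\alpha(\bq,\hq,\bc)=\cH+\alpha f_{s+1}(0).\label{eq:Phi}
\end{gather}
Note that $f_{s+1}(0)<0$. Up to sign and indexing, $\Phi_\alpha$ is the rescaled RDT functional on partial lifting level $s+2$. Our $\bq,\bc$ correspond to $\hat{\mathbf p},\hat{\bc}$ in the tables of \cite{Sult}. The RDT estimate is specified through stationarity equations, so we adopt the following definition: $\alpha_c^{(s+2)}(\kappa)$ denotes any density at which $\Phi_\alpha$ has a stationary point with value zero. Our result does not depend on which solution is selected.

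\subsubsection{The RDT functional is a special case of $\cP_\alpha$}

Consider the Markov chain that starts at $0$ on level $s+1$ and moves from $v$ on level $i+1$ to $v'$ on level $i$ with density $e^{c_i(f_i(v')-f_{i+1}(v))}$ relative to $N(v,d_i)$. Let $\mu_i$ be the mean of $(f_i')^2$ on level $i$. Define $\hat\mu_i$ in the same way from $\Lambda$ and $\hq$. By evenness, $\mu_{s+1}=\hat\mu_{s+1}=0$. Also $q_i=q_{i+1}$ implies $\mu_i=\mu_{i+1}$, and likewise for $\hq$ and $\hat\mu$.

\begin{lemma}\label{lem:ito}
We have $\mu_1\ge\dots\ge\mu_s\ge0$ and
\begin{equation}\label{eq:grad}
\partial_{q_i}\Phi_\alpha=\tfrac12(c_i-c_{i-1})(\alpha\mu_i-\hat q_i),\qquad
\partial_{\hat q_i}\Phi_\alpha=\tfrac12(c_i-c_{i-1})(\hat\mu_i-q_i).
\end{equation}
If $\hq=\alpha\mu$, then $\Phi_\alpha=\cP_\alpha$ for some admissible parameters.
\end{lemma}

\begin{proof}
By the heat equation, $u=T_{c,v}g$ satisfies $\partial_vu=\frac12(u''+cu'^2)$. This derivative also equals the tilted average of $\frac12(g''+cg'^2)$. Raising $q_i$ lengthens $d_i$ and shortens $d_{i-1}$. So, with means taken on level $i$ of the chain,
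\[
\partial_{q_i}f_{s+1}(0)=\tfrac12\E[f_i''+c_if_i'^2]-\tfrac12\E[f_i''+c_{i-1}f_i'^2].
\]
The computation for $\Lambda$ is the same, using $\Lambda_1''=1-\Lambda_1'^2$ when $i=1$. This proves \eqref{eq:grad}.

For $t\in[q_{i+1},q_i]$, put $c(t)=c_i$ and $f(t,\cdot)=T_{c_i,q_i-t}f_i$. This function is even, and it is concave by Pr\'ekopa's theorem. Moreover $f''\ge-1/d_0$: this holds for $f_1$, and $(T_{c,v}g)''$ is a tilted mean of $g''$ plus $c$ times a variance. Hence
\[
dV_t=c(t)f'(t,V_t)\,dt+dW_t,\qquad V_0=0,
\]
has a strong solution. By Girsanov's theorem, $(V_{q_i})$ is the chain above. By It\^o's formula, $N_t=f'(t,V_t)$ is a centered square-integrable martingale. So the numbers $\mu_i=\E N_{q_i}^2$ are ordered.

Put $N=N_{q_1}$ and $D=\int_0^{q_1}c(t)\E N_t^2dt$. It\^o's formula and the martingale property give
\[
\E f_1(V_{q_1})=f_{s+1}(0)+D/2,\qquad\E[NV_{q_1}]=\E[NW_{q_1}]+D .
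\]
By concavity, $B(N)=f_1(V_{q_1})-NV_{q_1}-d_0N^2/2$. When $\hq=\alpha\mu$, it follows that
\[
\alpha\E B(N)+\sum_iI_i=\alpha f_{s+1}(0)-\tfrac12d_0\hat q_1-\tfrac12\sum_ic_id_i\hat q_{i+1}.
\]
Take $r_i^2=\hat q_i-\hat q_{i+1}$ and $\lambda_i=0$. Then \eqref{eq:adm} holds. Convex biconjugation gives $\varphi_i=\Lambda_i$, so $A_{s+1}(0)=\Lambda_{s+1}(0)$. Since $d_i\hat q_{i+1}+r_i^2q_i=q_i\hat q_i-q_{i+1}\hat q_{i+1}$, summation by parts turns \eqref{eq:P} into \eqref{eq:Phi}.
\end{proof}

The next observation handles ties between levels.

\begin{lemma}\label{lem:ties}
Let $t_1\ge\dots\ge t_s\ge t_{s+1}=0$ locally minimize a function over such ordered vectors. Suppose the $i$-th partial derivative there is a positive multiple of $u_i-v_i$, where $v_1\ge\dots\ge v_s\ge0$, $u_{s+1}=0$, and $u_i=u_{i+1}$ whenever $t_i=t_{i+1}$. Then $u_i=v_i$ for all $i\le s$.
\end{lemma}

\begin{proof}
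Take a maximal block $t_i=\dots=t_j$ within $\{1,\dots,s\}$. Raising $t_i$ gives $u_i\ge v_i$. If $t_j>0$, lowering $t_j$ gives $u_j\le v_j$. Otherwise $u_j=0\le v_j$. So $v_i\le u_i=u_j\le v_j\le v_i$.
\end{proof}

\subsubsection{Real cluster sizes and the conjectured inequality}

\begin{theorem}\label{thm:rdt}
Let $s\ge1$ and $\kappa>0$.
\begin{enumerate}
\item[(a)] For all real $1<c_1<\dots<c_s$,
\[
\alpha_{ult_s}(\kappa)\le\alpha_s^*(\kappa)\le\tilde\alpha_s(\kappa;\bc):=\inf_{\bq,\hq}\frac{\cH}{-f_{s+1}(0)} .
\]
\item[(b)] If $\bc=\bk$ is an integer sequence as in \eqref{eq:union}, then $\tilde\alpha_s(\kappa;\bk)=\bar\alpha_{ult_s}(\kappa;\bk)$.
\item[(c)] Let $c_1,\dots,c_s>0$ be in any order, and let $\alpha_0>0$. If $\Phi_{\alpha_0}$ and its derivatives in $\bq$ and $\hq$ vanish at some point, then $\alpha_s^*(\kappa)\le\alpha_0$. In particular,
\[
\alpha_{ult_s}(\kappa)\le\alpha_c^{(s+2)}(\kappa).
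\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\alpha>\max(0,\tilde\alpha_s)$, and fix $\hq$ such that $\Phi_\alpha<0$ for some $\bq$. By bounded convergence, $\Phi_\alpha$ extends continuously to $1\ge q_1\ge\dots\ge q_s\ge0$. Let $\bq$ minimize it on this compact set.

We claim that $q_1<1$. Otherwise $q_1=\dots=q_j=1>q_{j+1}$ for some $j$. Lower these $j$ coordinates to $1-\epsilon$, and put $P_\epsilon(v)=\PP(|v+\sqrt\epsilon Z|\le\kappa)$. Then
\[
e^{c_jf_{j+1}(v)}=\E\big[P_\epsilon\big(v+\sqrt{1-\epsilon-q_{j+1}}\,Z\big)^{c_j}\big].
\]
Its value before the change is the same expression with exponent $1$. Since $c_j>1$, the function $P_\epsilon-P_\epsilon^{c_j}$ is nonnegative, and it is bounded below by a positive constant on $[\kappa-\sqrt\epsilon,\kappa]$. So $f_{j+1}$ increases nowhere and drops by $\Omega(\sqrt\epsilon)$ on $[-1,1]$. Both properties pass through the remaining operators $T$. Since $\cH$ changes by only $O(\epsilon)$, this contradicts minimality.

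Lemma \ref{lem:ties} and \eqref{eq:grad} now give $\hq=\alpha\mu$. By Lemma \ref{lem:ito}, $\cP_\alpha=\Phi_\alpha<0$, so $\alpha_s^*\le\alpha$.

(b) For $\bc=\bk$, each integer power $k_i/k_{i-1}$ in the recursions expands into independent copies indexed by the children of a node. This gives $kf_{s+1}(0)=\log p_{\bq}^{(s)}(\bk)$ and
\[
k\cH=\log\sum_{\sigma\in\{\pm1\}^k}\exp\Big(\sum_{a<b}\hat Q_{ab}(\sigma_a\sigma_b-Q_{ab})\Big),
\]
where $\hat Q_{ab}=\hat q_i$ for leaves that meet on level $i$. Gibbs' variational inequality gives $k\cH\ge h_{\bq}^{(s)}(\bk)\log2$. The term $\sigma=\one$ gives $k\cH\ge\hat q_1(1-q_1)$, so $\cH$ has a minimizer over ordered $\hq$. Its gradient in $\hq$ vanishes there by Lemma \ref{lem:ties}. By the symmetry of the tree, the corresponding Gibbs law has correlation matrix $Q$, and so its entropy is $k\cH$. Thus $k\min_{\hq}\cH=h_{\bq}^{(s)}(\bk)\log2$. Allowing ties in $\bq$ does not change the infimum, by continuity.

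(c) Levels with $c_i=c_{i-1}$ merge, and $\alpha_s^*$ is nonincreasing in $s$ and at most $\alpha_c$. So we may assume $c_i\ne c_{i-1}$ for all $i$. Then \eqref{eq:grad} gives $\hq=\alpha_0\mu$, where $\mu$ does not depend on $\alpha$. Since $\nabla_{\hq}\Phi_{\alpha_0}=0$,
\[
\frac{d}{d\alpha}\Phi_\alpha(\bq,\alpha\mu,\bc)\Big|_{\alpha=\alpha_0}=f_{s+1}(0)<0 .
\]
So $\Phi_\alpha(\bq,\alpha\mu,\bc)<0$ for all $\alpha$ slightly above $\alpha_0$, and Lemma \ref{lem:ito} applies.
\end{proof}

\subsubsection{Numerical values}

By (a) and (b), the union bound \eqref{eq:union} is strictly loose unless $\bk$ happens to minimize $\tilde\alpha_s$ among all increasing real sequences. Evaluating \eqref{eq:Phi} also takes only $2s$ one-dimensional Gaussian convolutions, whereas the entropy program of \cite{Sult} has exponentially many variables in $k$.

Table \ref{tab} lists the resulting bounds for $\kappa=1$. The decimals are floating-point evaluations quoted from \cite{Sult,Srdt}. We have not recomputed or certified them, and no proof here uses them. The values in the last column were previously only predictions.

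\begin{table}[h]
\centering
\caption{Upper bounds on $\alpha_{ult_s}(1)$}\label{tab}
\medskip
\begin{tabular}{c||c|c||c|c}\hline\hline
$s$&$\bk$&best bound in \cite{Sult}&$\bc$&Theorem \ref{thm:rdt}\\\hline
1&$[1,4]$&1.6578&$[1,4.2629]$&\textbf{1.6576}\\
2&$[1,4,12]$&1.6219&$[1,4.1522,12.0786]$&\textbf{1.6218}\\
3&$[1,3,6,12]$&1.6131&$[1,4.3528,12.7310,29.6479]$&\textbf{1.6093}\\
4&--&not evaluated&lifting level 6 of \cite{Srdt}&\textbf{1.6041}\\
5&--&not evaluated&lifting level 7 of \cite{Srdt}&\textbf{1.6021}\\\hline\hline
\end{tabular}
\end{table}

\subsection{Exactness as $s\to\infty$}

Put $\alpha_\infty^*(\kappa)=\lim_s\alpha_s^*(\kappa)$. We now construct trees at every smaller density.

\subsubsection{From the functional to a pair of martingales}

Let $\ell\ge1$ and $d=1/(\ell+1)$, and write $\Delta X_j=X_j-X_{j-1}$. Consider the following objects.
\begin{itemize}
\item[(X)] A martingale $0=X_0,\dots,X_\ell$ in $[-\kappa,\kappa]$, for the filtration of independent standard normals $h_1,\dots,h_\ell$. Put $e_j=\Delta X_j-\sqrt d\,h_j$.
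\item[(Y)] Pairs $(Z_j,Y_j)_{j\le\ell}$, where $Z_j$ is standard normal and independent of the earlier pairs, and $0=Y_0,\dots,Y_\ell$ is a martingale in $[-1,1]$ for the filtration of the pairs.
\end{itemize}
Call $(\alpha,\kappa)$ \emph{$\ell$-feasible} if they can be chosen so that
\begin{equation}\label{eq:feas}
\E Y_j^2=jd,\qquad\sqrt\alpha\,\|e_j\|_2\le\E[Z_j\Delta Y_j],\qquad1\le j\le\ell .
\end{equation}
This is a discrete analogue of the budget constraint in \cite{HSS}.

\begin{lemma}\label{lem:dual}
If $\alpha<\alpha_\ell^*(\kappa)$, then $(\alpha,\kappa)$ is $\ell$-feasible.
\end{lemma}

\begin{proof}
The laws in (Y) are tight and are defined by linear, weakly closed conditions. So the vectors $\big((\E Z_j\Delta Y_j)_j,(\E Y_j^2-jd)_j\big)$ form a compact convex set. The vectors $(b,0)$ with $b_j\ge\sqrt\alpha\|e_j\|_2$ for some $X$ form a convex set, which is closed by weak compactness in $L^2$. If feasibility fails, the two sets are disjoint. Strict separation gives $r_j\ge0$ and $\lambda_j$ with
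\[
\Sigma_Y:=\max_Y\sum_j\big(r_j\E Z_j\Delta Y_j-\lambda_j(\E Y_j^2-jd)\big)
<\Sigma_X:=\min_X\sqrt\alpha\sum_jr_j\|e_j\|_2 .
\]
Rescale $(r,\lambda)$ so that $\Sigma_X-\Sigma_Y>\log2$. Use $\ell$ levels in \eqref{eq:P}. Level $i=\ell+1-j$ gets $q_i=jd$, $c_i=0$, and the pair $(r_j,\lambda_j)$. Identify $\sqrt d\,h_j$ with $W_{jd}-W_{(j-1)d}$.

The objective in $\Sigma_X$ is the maximum of $\alpha\E[N(X_\ell-W_{\ell d})]$ over centered $N\in L^2(h)$ satisfying \eqref{eq:adm}. The condition $\E X_\ell=0$ may be dropped, because passing to the odd part of $X_\ell$ increases no $\|e_j\|_2$. Both sets are convex and weakly compact. The minimax theorem gives an admissible $N$ with $\Sigma_X=-\alpha\E[NW_{\ell d}+\kappa|N|]$. By \eqref{eq:B}, $\alpha\E B(N)+\sum_iI_i\le-\Sigma_X$.

Next, $A_{i+1}(y)$ is the maximum of $\E[r_jZY+A_i(Y)-\lambda_j(Y^2-q_i)]$ over couplings of $Z$ with a variable $Y\in[-1,1]$ of mean $y$. Indeed, this maximum is attained and is a concave upper semicontinuous function of $y$. Adding $hy$ and maximizing over $y$ gives $\E\varphi_i(h+r_jZ)=\psi_i(h)$, so biconjugation identifies it with $A_{i+1}$. Chaining measurably selected optimal couplings from $y=0$ gives a process as in (Y). As $A_1\le\log2$, we get $A_{\ell+1}(0)\le\Sigma_Y+\log2$. Hence $\cP_\alpha<0$, which contradicts $\alpha<\alpha_\ell^*$.
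\end{proof}

\begin{lemma}\label{lem:slack}
If $\alpha<\alpha_\infty^*(\kappa)$, there is $\kappa'<\kappa$ such that $(\alpha,\kappa')$ is $\ell$-feasible for every $\ell$.
\end{lemma}

\begin{proof}
We first show that $(\kappa^2/\pi^2,\kappa/2)$ is $\ell$-feasible. For (Y), sample the Wright--Fisher martingale $dY=\sqrt{(1-Y^2)/(1-t)}\,dW$ at the times $jd$, and let $Z_j$ be the normalized increments of $W$. It has $\E Y(t)^2=t$. Since $\sqrt{1-Y^2}\ge1-Y^2$,
\[
\E Z_j\Delta Y_j\ge d^{-1/2}\int_{(j-1)d}^{jd}\sqrt{1-t}\,dt\ge\sqrt{d(1-jd)} .
\]

For (X), let $V$ be the stationary diffusion $dV=b(V)dt+dW$ on $(-\kappa/2,\kappa/2)$, with $b(v)=-\frac\pi\kappa\tan\frac{\pi v}\kappa$. Its invariant density is $\frac2\kappa\cos^2\frac{\pi v}\kappa$, so $\|b(V_t)\|_2=\pi/\kappa$. Let $h_j$ be the normalized increments of $W$, and put $X_j=\E[V_{\ell d}\mid h_1,\dots,h_j]$.

Let $\beta_l=\int_{(l-1)d}^{ld}b(V_t)dt$, and let $\Pi_j$ take the martingale increment over $[(j-1)d,jd]$ in the filtration of $(V_0,W)$. Then $e_j$ is a conditional expectation of $\sum_{l=j}^\ell\Pi_j\beta_l$. By stationarity and the Markov property, $\|\Pi_j\beta_l\|_2=\gamma_{l-j}$ depends only on $l-j$. Also $\sum_{i<\ell}\gamma_i^2\le\|\beta_\ell\|_2^2\le(\pi d/\kappa)^2$. By Cauchy--Schwarz,
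\[
\|e_j\|_2\le\sqrt{\ell+1-j}\;\frac{\pi d}\kappa=\frac\pi\kappa\sqrt{d(1-jd)},
\]
as required.

Now pick $\alpha_1\in(\alpha,\alpha_\infty^*)$ and put $\alpha_2=\kappa^2/\pi^2$. By Lemma \ref{lem:dual}, $(\alpha_1,\kappa)$ is $\ell$-feasible for every $\ell$. Average the two martingales $X$ with weights $1-\theta$ and $\theta$. Mix the two laws of $(Z,Y)$ with weights proportional to $(1-\theta)/\sqrt{\alpha_1}$ and $\theta/\sqrt{\alpha_2}$. This gives \eqref{eq:feas} at margin $(1-\theta/2)\kappa$ and density $\big((1-\theta)/\sqrt{\alpha_1}+\theta/\sqrt{\alpha_2}\big)^{-2}$. That density exceeds $\alpha$ for small $\theta$.
\end{proof}

\subsubsection{Growing a fractional tree}

\begin{lemma}\label{lem:grow}
Fix $\bk$ and a strictly ordered $\bq$ with $s$ levels. Suppose $(\alpha,\kappa')$ is $\ell$-feasible and $\ell$ is large. Then w.h.p.\ there are $y^a\in[-1,1]^n$ and $u^a\in[-\kappa',\kappa']^m$, for $a\le k$, with
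\[
|\ip{y^a}{y^b}/n-Q_{ab}|\le2d,\qquad|\bar Gy^a-u^a|\le3(s+1)\sqrt{\alpha dn}.
\]
\end{lemma}

\begin{proof}
We use Gaussian conditioning as in \cite{Bolt}. We make a bounded number of adaptive queries $\nu^1,\delta^1,\nu^2,\delta^2,\dots$, with $\nu^t\in\R^m$ and $\delta^t\in\R^n$. Let $\tilde\nu^t,\tilde\delta^t$ be the Gram--Schmidt orthonormalizations of the two sequences. Let $R_t,P_t$ project onto the spans of their first $t$ members. With fresh standard normal vectors $\zeta^t,\zeta'^t$, define the responses
\[
g^t=(I-P_{t-1})G^T\tilde\nu^t+P_{t-1}\zeta^t,\qquad
\hat h^t=(I-R_t)G\tilde\delta^t+R_t\zeta'^t .
\]
Given the past, the block of $G$ orthogonal to all earlier queries is still standard Gaussian. So each response is a standard normal vector independent of the past. Moreover,
\begin{equation}\label{eq:cond}
G\tilde\delta^t=\hat h^t+\sum_{t'\le t}\ip{g^{t'}}{\tilde\delta^t}\tilde\nu^{t'}-R_t\zeta'^t,
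\end{equation}
and the norm of the last term is bounded in probability.

Put $j_{s+1}=0$, $j_0=\ell$, and $j_i=\lfloor q_i/d\rfloor$ otherwise. Add an edge above the root. Replace the edge above each level-$i$ node by a path of steps with indices $j_{i+1}+1,\dots,j_i$. Process these paths one at a time, parents first. At the $t$-th step overall, of index $j$, do the following.
\begin{enumerate}
\item If the step begins a path, let $h^t$ be a fresh normal vector. Otherwise let $h^t=\hat h^{t-1}$.
\item Apply $e_j$ rowwise to the vectors $h$ on the ancestral line, ending with $h^t$. Query the result $\nu^t$.
\item Put $Z^t=\theta_jg^t+\sqrt{1-\theta_j^2}\,\xi^t$, where $\xi^t$ is a fresh normal vector and $\theta_j=\sqrt\alpha\|e_j\|_2/\E[Z_j\Delta Y_j]$. Here $\theta_j\le1$ by \eqref{eq:feas}, and $\|e_j\|_2>0$ because $X$ is bounded.
\item Independently in each coordinate, sample $\Delta Y_j$ from its conditional law given $Z^t$ and the ancestral pairs $(Z,Y)$. Query the result $\delta^t$.
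\end{enumerate}
The resulting arrays are i.i.d.\ across rows and across coordinates. Each $\nu^t$ is conditionally centered given the earlier vectors $h^{t'}$, and each $\delta^t$ is conditionally centered given all earlier steps. By the law of large numbers, for $t'<t$ the products $\ip{\nu^{t'}}{\nu^t}$, $\ip{\delta^{t'}}{\delta^t}$ and $\ip{g^{t'}}{\delta^t}$ are $o(n)$ in probability. Also
\[
|\delta^t|^2/n\to d,\qquad|\nu^t|^2/n\to\alpha\|e_j\|_2^2,\qquad
\ip{g^t}{\delta^t}/n\to\theta_j\E Z_j\Delta Y_j=\sqrt\alpha\|e_j\|_2 .
\]
So \eqref{eq:cond} gives, up to an error of norm $o(\sqrt n)$,
\[
\bar G\delta^t=\sqrt d\,\hat h^t+\nu^t=\Delta X_j+\sqrt d\,(\hat h^t-h^t).
\]
Let $y^a$ and $u^a$ be the vectors $Y_\ell$ and $X_\ell$ at leaf $a$. The last term telescopes along each of the $s+1$ paths above $a$, which gives the second claim. Leaves meeting on level $i$ share $j_i$ steps, so their overlap tends to $j_id\in[q_i-d,q_i]$.
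\end{proof}

\subsubsection{Rounding}

\begin{lemma}\label{lem:round}
For all $\alpha,\kappa',\epsilon>0$ there is $\tau>0$ such that the following holds w.h.p. Whenever $y\in[-1,1]^n$ and $u\in[-\kappa',\kappa']^m$ satisfy $|y|^2\ge(1-\tau)n$ and $|\bar Gy-u|^2\le\tau n$, there is $x\in\{\pm1\}^n$ with $\|x-y\|_1\le\epsilon n$ and $\|\bar Gx\|_\infty\le\kappa'+\epsilon$.
\end{lemma}

\begin{proof}
\emph{Repair.} Let $\mathcal S=\{z\in\R^m:|z|=1,\ \|z\|_1\le\gamma\sqrt n\}$. The comparison used in Lemma \ref{lem:one}, with rows and columns exchanged, gives
\[
\E\min_{z\in\mathcal S}\|G^Tz\|_1\ge n\sqrt{2/\pi}-\sqrt n\,\E\max_{z\in\mathcal S}\ip hz .
\]
On $\mathcal S$ we have $\ip hz\le R\gamma\sqrt n+\big(\sum_a(|h_a|-R)_+^2\big)^{1/2}$. For large $R$ and then small $\gamma\le1/2$, the last expectation is at most $\sqrt n/4$. By concentration, w.h.p.\ $\|\bar G^Tz\|_1+\|z\|_1\ge\gamma\sqrt n|z|$ for all $z\in\R^m$. Equivalently, $\bar G[-1,1]^n+[-1,1]^m$ contains the Euclidean ball of radius $\gamma\sqrt n$.

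So $u-\bar Gy=\theta(\bar Gy'+u')$ with $\theta=\sqrt\tau/\gamma$ and $\|y'\|_\infty,\|u'\|_\infty\le1$. The point $y''=(y+\theta y')/(1+\theta)$ lies in the cube. It satisfies $\|y''-y\|_\infty\le2\theta$ and $\|\bar Gy''\|_\infty\le\kappa'+\theta$.

\emph{Colorings.} A $\chi^2$ tail bound and a union bound show that w.h.p., for every $l$, each row of $G$ restricted to any $l$ columns has squared norm at most $Cl\log(en/l)$. Apply (LM) repeatedly, with $t=4\sqrt{\log(e+16m/l)}$ when $l$ coordinates remain fractional. Each round at least halves $l$ and costs at most $C\sqrt{l/n}\log(en/l)\le C'(l/n)^{1/4}$. Hence every column set $S$ has a signing $\chi$ with $\|\bar G_S\chi\|_\infty\le C(|S|/n)^{1/4}$.

\emph{Dyadic rounding,} as in \cite{LSV}. Write $y''_j=x_j^0(1-2t_j)$ with $x_j^0\in\{\pm1\}$ and $t_j\in[0,1/2]$. Then $\sum_jt_j\le\beta n$, where $\beta=\tau/2+\theta$. Round each $t_j$ down to a multiple of $2^{-n}$, at cost $o(1)$.

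For $l=n,\dots,1$, let $S_l$ be the set where $t_j$ is an odd multiple of $2^{-l}$. Take a signing $\chi$ of $S_l$ as above, and add $\pm2^{-l}x_j^0\chi_j$ to $t_j$ on $S_l$. Choose the global sign so that $\sum_jt_j$ does not increase. Then $|S_l|\le2^l\beta n$ throughout, and at the end $t\in\{0,1\}^n$. The resulting sign vector $x$ has $\|x-y''\|_1\le4\beta n$ and
\[
\|\bar G(x-y'')\|_\infty\le o(1)+C\sum_{l\ge1}2^{-l}(2^l\beta)^{1/4}\le o(1)+C'\beta^{1/4}.
\]
Taking $\tau$ small completes the proof.
\end{proof}

\subsubsection{The limiting threshold}

\begin{theorem}\label{thm:limit}
Let $\kappa>0$ and $\alpha<\alpha_\infty^*(\kappa)$. For every $s,\bq,\bk$ and $\eta>0$, a $(\bq,\bk,\eta)$-tree exists w.h.p. Consequently $\alpha_\infty^*\le\alpha_{ult_s}\le\alpha_s^*$ for all $s$, and
\[
\lim_{s\to\infty}\alpha_{ult_s}(\kappa)=\lim_{s\to\infty}\alpha_s^*(\kappa).
\]
\end{theorem}

\begin{proof}
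We may assume that $\bq$ is strictly ordered. Take $\kappa'$ from Lemma \ref{lem:slack}. Take $\tau$ from Lemma \ref{lem:round} with $\epsilon=\min(\kappa-\kappa',\eta/4)$. Choose $\ell$ so large that Lemma \ref{lem:grow} applies, $2d\le\min(\tau,\eta/2)$, and $9(s+1)^2\alpha d\le\tau$. Round each $y^a$. This produces solutions and changes each overlap by at most $2\epsilon\le\eta/2$. The upper bound is Theorem \ref{thm:main}.
\end{proof}

\section{Conclusion}

For every margin and depth we obtained
\[
\alpha_\infty^*\le\alpha_{ult_s}\le\alpha_s^*\le\inf_{\bc}\tilde\alpha_s(\kappa;\bc)\le\inf_{\bk}\bar\alpha_{ult_s}(\kappa;\bk),
\qquad\alpha_s^*\le\alpha_c^{(s+2)},\qquad\alpha_s^*\downarrow\alpha_\infty^* .
\]
The proof also gives a meaning to the unconventional $\bc$-sequences of parametric RDT. In a widely branching tree, uniform concentration separates the levels. Each level then has its own Gaussian comparison with its own exponent $c_i$, so these exponents need not be integers or ordered.

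Some parts of the conjectures in \cite{Sult} remain open. We have not determined $\alpha_{ult_s}$ at finite $s$. We have not shown that the union bounds or the RDT estimates converge to $\alpha_\infty^*$, since our exactness proof uses the additional parameters $\lambda_i$ and $N$. Finally, we make no claim that all polynomial-time algorithms fail above $\alpha_\infty^*$.

\end{document}
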